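# Global Convergence of Preconditioned Inverse Iteration from a Sketched Null Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of a tall matrix provides an approximate trailing singular vector and a preconditioner for refining it. Existing guarantees for the vector and its refinement require the distortion $\gamma$ of the sketch to be smaller than the relative singular value gap. We remove this requirement. After one arbitrarily small random perturbation of the sketched vector, preconditioned inverse iteration (PINVIT) attains the smallest singular value to relative accuracy $\epsilon$ in $O(1+\gamma/\epsilon)$ steps, up to a logarithmic factor, for every spectrum. This follows from a general theorem. With any sufficiently good fixed preconditioner, PINVIT converges from a random start in $O(\epsilon^{-1}\log(n/\epsilon))$ steps, up to logarithmic factors describing the start. Here "sufficiently good" is an absolute constant, independent of the gap and the dimension. This resolves, for PINVIT, the global convergence problem posed by Epperly, Park and Nakatsukasa.

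**Keywords:** global convergence, null space, preconditioned eigensolver, randomized algorithm, sketching

**MSC Classification:** 65F15, 65F08, 68W20

## 1 Introduction

Total least squares [8] and the AAA algorithm for rational approximation [15] both require a unit vector that minimizes $\|Av\|$ for a tall matrix $A\in\mathbb R^{m\times n}$. An SVD finds one in $O(mn^2)$ operations. A cheaper approach replaces $A$ by a sketch $SA$ with few rows, where $S$ has *distortion* $\gamma\in(0,1)$:

$$(1-\gamma)\|Av\|^2\le\|SAv\|^2\le(1+\gamma)\|Av\|^2\qquad\text{for all }v.\tag{1}$$

Gilbert, Park and Wakin [7] and Park and Nakatsukasa [16] studied the trailing right singular vector of $SA$. Its residual is within a constant factor of the optimum. Its direction depends on

$$\mathrm{gap}=\sigma_\star^2/\sigma_n^2-1,$$

where $\sigma_n$ is the smallest singular value of $A$ and $\sigma_\star$ is the next larger distinct one. For small gaps, the angle bound in [16] is of order $\gamma/\mathrm{gap}$. When this ratio is large, the sketch can return the wrong singular vector.

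We ask whether a simple iteration, preconditioned by the same sketch, recovers in that case. We show that it does, and that $1+\gamma/\mathrm{gap}$ bounds the number of steps up to a logarithmic factor.

### 1.1 Existing work and contribution

For a positive definite matrix $M$ and a positive definite preconditioner $B$, preconditioned inverse iteration is

$$v_{k+1}\propto v_k-B^{-1}\big(Mv_k-\lambda(v_k)v_k\big),\qquad \lambda(v)=\frac{v^*Mv}{v^*v}.\tag{2}$$

The sharp theory of Knyazev and Neymeyr [12] gives convergence to the smallest eigenvalue once $\lambda(v_k)$ is below the second smallest. It does not bound the time needed to get there. Alimisis, Kressner, Shao and Vandereycken [2] enlarge the admissible set of starting vectors through an angle condition that depends on the preconditioner.

Epperly, Park and Nakatsukasa [5] refine the sketched vector by LOBPCG [11] and analyze it by a one-step comparison with simpler methods such as (2). Their theorem assumes $\gamma<\mathrm{gap}/(2+\mathrm{gap})$, which calls for a sketch with about $n/\mathrm{gap}^2$ rows. They identify this as a basic weakness. They also state that global convergence from a generic start is open for LOBPCG and for every other preconditioned eigensolver [5, §1.2].

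When $B=M$, iteration (2) is the power method for $M^{-1}$, and one can follow a single eigencomponent of a random start [13]. A preconditioner that does not commute with $M$ mixes the eigencomponents, in a way that depends on the iterate. General results on gradient methods do not settle the matter. Saddle points are avoided almost surely [14], but leaving them can take exponential time from a random start [4]. The fast escape result of Jin et al. [10] injects fresh noise repeatedly.

Our main result, Theorem 2.2, is a global iteration bound for (2) in which only the starting vector is random. Theorem 2.1 applies it to the sketched null vector. Nested shift-and-invert methods such as [6] have global guarantees of their own, and with acceleration they depend more favourably on $\epsilon$. Our subject is the plain iteration, which uses one residual and one preconditioner solve per step.

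The main new ingredient is a monotonicity inequality for the transposed Jacobian of (2), Lemma 3.2. It lets us show that the initial randomness is still available in an unstable direction at every later saddle point. Three further ideas are adapted from elsewhere:

- comparing two nearby orbits, from [10];
- following a Rayleigh quotient along a linear evolution, from the logarithmic convexity method of Agmon and Nirenberg [1];
- constructing a perturbation by least squares, from Malliavin calculus as used in [9].

### 1.2 Notation

We write $^*$ for the transpose, $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\mathbb S$ for the unit sphere in $\mathbb R^n$. Arithmetic is exact. Complex problems are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$, since eigenvalues need not be simple.

A distribution on $\mathbb S$ is *$\Lambda$-regular* if it has a positive density whose logarithm is $\Lambda$-Lipschitz. The uniform distribution is $0$-regular.

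## 2 Problem statement and the algorithm

**Problem 2.1.** Given $A\in\mathbb R^{m\times n}$ and $\epsilon>0$, find a unit vector $v$ with $\|Av\|^2\le(1+\epsilon)\sigma_n^2$.

If $\sigma_n=0$, then (1) shows that $A$ and $SA$ have the same null space. We therefore assume $\sigma_n>0$.

**Algorithm 1** (Refining the sketched null vector)

*Input:* $A$, a sketch satisfying (1), a perturbation size $\nu>0$, and a step count $k$.

1. Compute the SVD $SA=\tilde U\tilde\Sigma\tilde V^*$, with smallest singular value $\tilde\sigma_n$.
2. If $\gamma\le1/17$, set $\tau=1$ and $\mu=\frac{1-17\gamma}{1+\gamma}\tilde\sigma_n^2$. Otherwise set $\tau=10^{-6}\frac{(1-\gamma)^5}{(1+\gamma)^4}$ and $\mu=0$.
3. Set $Z=\tilde V(\tilde\Sigma^2-\mu I)^{-1/2}$. Draw $g\sim N(0,I_n)$ and normalize $v_0=Z(e_n+\nu g)$.
4. For $j=0,\dots,k-1$, compute and normalize
$$v_{j+1}=v_j-\tau ZZ^*\big(A^*Av_j-\|Av_j\|^2v_j\big).$$

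For $\nu=0$, the starting vector is the sketch-and-solve vector of [7, 16].

**Theorem 2.1.** *Let $S$ satisfy (1), let $\epsilon,\delta\in(0,\frac12]$, and let $0<\nu\le\frac16\big(\sqrt n+\sqrt{2\log(2/\delta)}\big)^{-1}$. Each of the following holds with probability at least $1-\delta$ over $g$.*

*(a) The vector $v_k$ solves Problem 2.1 whenever*
$$k\ge C\Big(1+\frac\gamma\epsilon\Big)\log\frac n{\nu\delta\epsilon}.$$

*(b) The vector $v_k$ solves Problem 2.1, and the tangent of its angle to the right singular subspace for $\sigma_n$ is at most $\epsilon$, whenever*
$$k\ge C\Big(1+\frac\gamma{\mathrm{gap}}\Big)\log\frac{n(1+1/\mathrm{gap})}{\nu\delta\epsilon}.$$

*The constant $C$ is absolute for $\gamma\le1/17$. In general it is bounded by a polynomial in $1/(1-\gamma)$.*

We deduce this in Section 4 from the following result.

**Theorem 2.2** (Global convergence of PINVIT). *Let $M$ and $B$ be positive definite with $\alpha B\preceq M\preceq\beta B$ and $\alpha>0$. Put $\kappa=\beta/\alpha$, and let $\lambda_1$ be the smallest eigenvalue of $M$. Let $R\ge2$, and assume either*

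$$\text{(i)}\quad \tfrac{15}{16}\le\alpha\le\beta\le\tfrac{17}{16},\qquad\text{or}\qquad\text{(ii)}\quad\beta\le10^{-5}(\kappa R)^{-2}.$$

*Suppose that $B^{1/2}v_0/\|B^{1/2}v_0\|$ is $\Lambda$-regular. If $\epsilon,\delta\in(0,\frac12]$ and*

$$k\ge C\Big(\frac1\epsilon+\log R\Big)\log\frac{nR(1+\Lambda)}{\epsilon\delta},\tag{3}$$

*then the iterates (2) satisfy*

$$\mathbb P\big(\lambda(v_0)\le R\lambda_1\ \text{ and }\ \lambda(v_k)>(1+\epsilon)\lambda_1\big)\le\delta.$$

*The constant $C$ is absolute in case (i) and bounded by a polynomial in $1/\alpha$ in case (ii).*

**Remark 2.1.**

1. Case (i) needs no warm start. Take $R=\max\{2,\operatorname{cond}(M)\}$, so that $\lambda(v_0)\le R\lambda_1$ always holds. If $v_0$ is standard Gaussian, the relevant density is proportional to $(x^*B^{-1}x)^{-n/2}$, and $\Lambda=O(n\operatorname{cond}(B))$.
2. Every positive definite preconditioner satisfies (ii) after $B$ is multiplied by a large scalar, that is, after the step is shortened. The damping depends on $\kappa$ and $R$, but not on $n$, $\epsilon$ or the gap. We have not optimized the constants.

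## 3 Convergence from a random start

Set $H=B^{-1/2}MB^{-1/2}$ and $N=\lambda_1B^{-1}$, and change variables to $x=B^{1/2}v$. Then

$$\alpha I\preceq H\preceq\beta I,\qquad 0\prec N\preceq H,$$

and there is a unit vector $\xi$ with $H\xi=N\xi$. For $x\ne0$ define

$$\rho(x)=\frac{x^*Hx}{x^*Nx},\qquad K(x)=\rho(x)N-H,\qquad d(x)=K(x)x,$$

$$F(x)=x+d(x),\qquad G(x)=F(x)/\|F(x)\|.$$

Here $\rho=\lambda/\lambda_1\ge1$, and (2) becomes $x_{k+1}=G(x_k)$ on $\mathbb S$. We abbreviate $\rho_k=\rho(x_k)$ and $K_k=K(x_k)$.

Since $x^*d(x)=0$, we have $\|F(x)\|\ge\|x\|$, so all these maps are smooth away from the origin. At a unit vector with $\rho(x)\le2R$ we have $x^*Nx\ge\alpha/(2R)$. Hence the first two derivatives of $\rho$, $F$ and $G$ there are bounded by a fixed polynomial in $R/\alpha$.

The proof bounds the probability that $\rho_k$ stays for a long time in a narrow interval above $1$. Section 3.2 constructs a flow on the starting vectors that nearly preserves probability. Section 3.3 shows that two starts on the same flow line can both be slow only if they are extremely close.

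### 3.1 One step of the iteration

Fix $x\in\mathbb S$ and omit it from the notation. Put

$$\rho_+=\rho(F(x)),\qquad K_+=K(F(x)),\qquad\omega=\rho/\rho_+-1.$$

**Lemma 3.1.** *We have $\|d\|^2\le\frac{17}{15}\omega$. In particular, $\rho_+\le\rho$ and $1\le\|F\|\le\rho/\rho_+$.*

*Proof.* Let $s=\|d\|^2$. Since $x^*Kx=0$,

$$\omega\,F^*HF=F^*KF=d^*(2I+K)d.\tag{4}$$

The matrix $K+\beta I$ is positive semidefinite. Evaluating its quadratic form at $d-(s/\beta)x$ gives $d^*Kd\ge s^2/\beta-\beta s$. As $1/\beta\ge2-\beta$, the right side of (4) is at least $(2-\beta)s(1+s)$.

Also $F^*HF\le\beta(1+s)$. Therefore $\omega\ge(2-\beta)s/\beta\ge\frac{15}{17}s$. Finally, $\|F\|=\sqrt{1+s}\le1+\omega$. $\square$

Along an orbit, $K$ decreases in the semidefinite order. The next lemma shows that this decrease compensates for the dependence of $\rho$ on $x$.

**Lemma 3.2.** *Suppose $\rho\le2R$ and $0\le\theta\le\alpha/100$, and put $b=1+\theta$. If $z\perp F(x)$ and $w=b^{-1}DF(x)^*z$, then*

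$$w^*(K-\theta I)w-z^*(K_+-\theta I)z\ \ge\ \frac\alpha9\|w-z\|^2.\tag{5}$$

*Proof.* Write $z=px+y$ with $y^*Nx=0$. Put

$$e=w-z,\qquad h=x^*Hx,\qquad t=1-\frac{\rho_+}\rho=\frac\omega{1+\omega}.$$

Since $\nabla\rho=-2d/(x^*Nx)$, we have $DF^*z=(I+K)z-2pd$. Hence

$$be=(K-\theta I)z-2pd.\tag{6}$$

Let $Q$ denote the left side of (5). Expanding $w=z+e$, and using (6) and $K-K_+=t\rho N$, gives

$$Q=e^*\big((2+\theta)I+K\big)e+4p\,e^*d+t\big(p^2h+\rho\,y^*Ny\big).\tag{7}$$

From $y^*Nx=0$ we get $y^*d=-y^*Hx$. The condition $z^*(x+d)=0$ then becomes

$$p=y^*(H-I)x.\tag{8}$$

Thus $|p|\le\|y\|$, and so $y^*z\ge0$. By (6), $Ky=be+pd+\theta z$. Consequently

$$\rho\,y^*Ny=y^*Hy+y^*Ky\ge y^*Hy+y^*(be+pd).\tag{9}$$

*Case (i).* Here (8) gives $|p|\le\|y\|/16$. Put

$$W=2I+K\succeq\tfrac{15}{16}I,\qquad E^2=e^*We,\qquad D=d^*W^{-1}d.$$

Lemma 3.1 gives $D\le1.3\,\omega$. Since $d=(W-2I)x$ and $x^*Wx=2$, we also have $D=4x^*W^{-1}x-2\le2.3$. Hence $D(1+\omega)\le4\omega$, that is, $D\le4t$. With $Y=\sqrt t\,\|y\|$, this yields

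$$|4p\,e^*d|\le4|p|E\sqrt D\le\tfrac12EY.$$

By (9),

$$p^2h+\rho\,y^*Ny\ \ge\ p^2h-p\,y^*Hx+y^*Hy+b\,y^*e\ \ge\ \tfrac34y^*Hy-b\|y\|\|e\|.$$

The last expression is at least $0.7\|y\|^2-1.05\|y\|E$. Since $t\le\sqrt t$, equation (7) gives

$$Q\ge E^2-1.55\,EY+0.7\,Y^2\ge0.14\,E^2\ge\tfrac18\|e\|^2.$$

This proves (5) in case (i).

*Case (ii).* Put $\beta'=2R\beta$, which bounds both $\|\rho N\|$ and $\|K\|$. Then

$$\|d\|\le\|\rho Nx\|+\|Hx\|\le2\sqrt{\beta'h}.$$

In particular, $\|d\|^2\le8R\beta^2\le1$, and $(\rho F^*NF)^{1/2}\le(1+2\beta')\sqrt h$. Since $t\rho F^*NF=d^*(2I+K)d$, it follows that

$$th\ge(2-9\beta')\|d\|^2,\qquad t\ge\|d\|^2/\beta.$$

Set $\bar e=e+pd$ and $X=|p|\|d\|$, so that $\|e\|^2\le2\|\bar e\|^2+2X^2$. Completing the square in (7) gives

$$Q\ \ge\ 2\|\bar e\|^2-\beta'\|e\|^2-9\beta'X^2+t\rho\,y^*Ny\ \ge\ \|\bar e\|^2-11\beta'X^2+t\rho\,y^*Ny.$$

As $be+pd=b\bar e-\theta pd$, inequality (9) implies

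$$\rho\,y^*Ny\ge\tfrac34\alpha\|y\|^2-2\|\bar e\|\|y\|.$$

If $\|\bar e\|\le\alpha\|y\|/8$, then $t\rho\,y^*Ny\ge X^2/(2\kappa)$. Otherwise $\|\bar e\|^2\ge\alpha^2p^2/64\ge X^2/(512\kappa^2R)$. In both situations,

$$\tfrac12\|\bar e\|^2+t\rho\,y^*Ny\ge\frac{X^2}{1024\kappa^2R}.$$

Assumption (ii) gives $11\beta'\le1/(2048\kappa^2R)$. Therefore

$$Q\ge\tfrac12\|\bar e\|^2+\frac{X^2}{2048\kappa^2R}\ge\frac{\|e\|^2}{4096\kappa^2R}\ge\alpha\|e\|^2.\qquad\square$$

### 3.2 Pulling back an unstable direction

Fix an integer $T\ge1$ and a number $\eta\in(0,1]$. Set

$$\theta=\alpha\eta/100,\qquad b=1+\theta.$$

We write $\mathrm{poly}$ for any bound that is an absolute power of $nTR(1+\Lambda)/(\alpha\eta)$. The power may change between occurrences. Consider the open set

$$\Omega=\big\{x_0\in\mathbb S:\ \rho_0<2R,\ \ \rho_T>1+\eta/2,\ \ \|d(x_T)\|<\alpha\eta/8\big\}.$$

Let $\Pi_k=I-x_kx_k^*$ and

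$$J_k=DG(x_k)=\Pi_{k+1}DF(x_k)/\|F(x_k)\|.$$

Since $G$ is homogeneous of degree zero, $J_k=J_k\Pi_k$. Define a linear map $\mathcal L:\mathbb R^{n(T+1)}\to\mathbb R^{nT}\times\mathbb R$, depending on $x_0$, by

$$\mathcal L(a_0,\dots,a_T)=\Big(\big(a_{k+1}-b^{-1}J_ka_k\big)_{0\le k<T},\ \ \xi^*a_T\Big).$$

**Lemma 3.3.** *For $x_0\in\Omega$, the map $\mathcal L$ is surjective and $\|\mathcal L^\dagger\|\le\mathrm{poly}$.*

*Proof.* Let $f=\mathcal L^*(y_1,\dots,y_T,\zeta)$, where $\zeta\in\mathbb R$. We must bound $y_1,\dots,y_T$ and $\zeta$ by $\mathrm{poly}\cdot\|f\|$. With $y_0=0$,

$$f_k=y_k-b^{-1}J_k^*y_{k+1}\quad(k<T),\qquad f_T=y_T+\zeta\xi.\tag{10}$$

By Lemma 3.1, the products $\pi_k=\prod_{j<k}\|F(x_j)\|$ lie in $[1,2R]$. Define

$$z_k=\frac{\Pi_ky_k}{\pi_k}\ \ (k<T),\qquad z_T=-\frac{\zeta\,\Pi_T\xi}{\pi_T},\qquad w_k=b^{-1}DF(x_k)^*z_{k+1}.$$

Then $z_k-w_k=\Pi_kf_k/\pi_k$ for $k<T-1$. For $k=T-1$ there is the additional term $b^{-1}J_{T-1}^*f_T/\pi_{T-1}$. Hence

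$$\Phi:=\sum_{k<T}\|z_k-w_k\|\le\mathrm{poly}\cdot\|f\|.$$

Let $q_k(z)=z^*(K_k-\theta I)z$, and note that $\|K_k\|$ and $\|K_k-\theta I\|$ are at most $3R$. The definition of $\Omega$ gives

$$(\Pi_T\xi)^*K_T(\Pi_T\xi)=(\rho_T-1)\,\xi^*H\xi-2(\xi^*x_T)\,\xi^*d(x_T)\ge\alpha\eta/4.\tag{11}$$

Thus $q_T(z_T)\ge0$. Also $z_0=0$.

Put $z_{\max}=\max_k\|z_k\|$. Each $z_{k+1}$ is orthogonal to $F(x_k)$, so we may sum Lemma 3.2 over $k$:

$$\frac\alpha9\sum_{k<T}\|w_k-z_{k+1}\|^2\le\sum_{k<T}\big(q_k(w_k)-q_k(z_k)\big)\le3R\,\Phi\,(2z_{\max}+\Phi).$$

Starting from $z_0=0$, the triangle and Cauchy–Schwarz inequalities now give

$$z_{\max}\le\Phi+\Big(\frac{27TR}\alpha\,\Phi\,(2z_{\max}+\Phi)\Big)^{1/2}.$$

Therefore $z_{\max}\le\mathrm{poly}\cdot\|f\|$. By (11), $\|\Pi_T\xi\|^2\ge\alpha\eta/(12R)$, so the bound on $z_T$ gives the required bound on $\zeta$.

Equation (10) then bounds $y_T$. It also bounds every other $y_k$, because $J_k^*y_{k+1}=J_k^*\Pi_{k+1}y_{k+1}$. $\square$

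**Lemma 3.4.** *There is a smooth tangent vector field $u$ on $\Omega$ such that, for $0\le k\le T$,*

$$\|DG^k(x_0)u\|\le\mathrm{poly}\cdot b^{k-T},\qquad \xi^*DG^T(x_0)u=1,\qquad|\operatorname{div}u|\le\mathrm{poly}.\tag{12}$$

*Here $G^k$ is the $k$th iterate of $G$, and the divergence is taken on $\mathbb S$.*

*Proof.* Let $y=(\mathcal L\mathcal L^*)^{-1}(0,1)$ and $a=\mathcal L^*y$. By Lemma 3.3, both are smooth in $x_0$ and have norm at most $\mathrm{poly}$. Set $u=b^{-T}a_0$.

This vector lies in the range of $J_0^*$, so it is tangent to $\mathbb S$. The equation $\mathcal La=(0,1)$ gives $DG^ku=b^{k-T}a_k$ and $\xi^*a_T=1$. This proves the first two claims.

The derivative of $u$ can be exponentially large, so we estimate its trace directly. Define $\mathcal E:\mathbb R^n\to\mathbb R^{n(T+1)}$ by

$$(\mathcal E\dot x)_k=b^{-k}J_{k-1}\cdots J_0\Pi_0\dot x.$$

A tangent variation $\dot x$ of $x_0$ produces the variation $b^k(\mathcal E\dot x)_k$ of $x_k$.

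For $\psi=(\psi_0,\dots,\psi_T)$, obtain $\mathcal M[\psi]$ from $\mathcal L$ by setting the constant blocks to zero and replacing $J_k$ by $b^{k-T}D^2G(x_k)[\psi_k,\cdot]$. Then

$$b^{-T}\dot{\mathcal L}=\mathcal M[\mathcal E\dot x],\qquad\|\mathcal M[\psi]\|\le\mathrm{poly}\cdot\|\psi\|.$$

Differentiating $\mathcal La=(0,1)$ and $a=\mathcal L^*y$ gives

$$\dot a=-\mathcal L^\dagger\dot{\mathcal L}a+(I-\mathcal L^\dagger\mathcal L)\dot{\mathcal L}^*y.$$

Hence $\dot u=E_0\mathcal A\mathcal E\dot x$, where $E_0$ extracts block $0$ and

$$\mathcal A\psi=-\mathcal L^\dagger\mathcal M[\psi]a+(I-\mathcal L^\dagger\mathcal L)\mathcal M[\psi]^*y.$$

We have $\|\mathcal A\|\le\mathrm{poly}$, and

$$\operatorname{div}u=\operatorname{tr}(\Pi_0E_0\mathcal A\mathcal E)=\operatorname{tr}(\mathcal EE_0\mathcal A).$$

The identity $\mathcal L\mathcal A\psi=-\mathcal M[\psi]a$ shows that $(\mathcal A\psi)_{k+1}-b^{-1}J_k(\mathcal A\psi)_k$ depends only on $\psi_k$. By induction, for $k\ge1$, the difference $(\mathcal A\psi)_k-(\mathcal EE_0\mathcal A\psi)_k$ depends only on $\psi_0,\dots,\psi_{k-1}$.

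Thus $\mathcal EE_0\mathcal A$ and $\mathcal A$ have the same diagonal blocks for $k\ge1$. The remaining diagonal block of $\mathcal EE_0\mathcal A$ is $\Pi_0\mathcal A_{00}$. We conclude that $|\operatorname{div}u|\le n(T+1)\|\mathcal A\|$. $\square$

### 3.3 Separation of two slow orbits

We keep the notation $\theta=\alpha\eta/100$.

**Lemma 3.5.** *There is a number $\chi\in(0,\alpha/6]$, depending only on $\alpha$ and with $1/\chi$ polynomially bounded in $1/\alpha$, for which the following holds. Let $x,x'\in\mathbb S$, let $\ell\ge1/\theta$ be an integer, and put $\Delta_k=F^k(x')-F^k(x)$. Suppose that the values of $\rho$ along both orbits lie in one interval $[r,(1+\chi\eta)r]$ for $0\le k\le2\ell$. Then*

$$\|\Delta_\ell\|\ge e^{\theta\ell/2}\|\Delta_0\|\quad\Longrightarrow\quad\|\Delta_\ell\|\le8e^{-\theta\ell/12}.$$

*Proof.* In this proof $x_k=F^k(x)$ is not normalized, $d_k=d(x_k)$, and $\omega_k=\rho_k/\rho_{k+1}-1$. Primes refer to the second orbit. The constants $C$ and $1/c$ are polynomially bounded in $1/\alpha$ and do not depend on $\chi$. We may assume $\Delta_\ell\ne0$.

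By Lemma 3.1, all iterates have norm in $[1,2]$, so $\|\Delta_k\|\le4$. The same lemma gives

$$\sum_{k<2\ell}\omega_k\le\chi\eta,\qquad\sum_{k<2\ell}\big(\|d_k\|^2+\|d_k'\|^2\big)\le C\chi\eta.\tag{13}$$

*Step 1: the difference equation.* With $A_k=I+K_k\succeq-\frac1{16}I$,

$$\Delta_{k+1}=A_k\Delta_k+f_k,\qquad f_k=(\rho_k'-\rho_k)Nx_k'.$$

Since $\rho_k'Nx_k'=Hx_k'+d_k'$ is bounded, $\|f_k\|\le C|1-\rho_k/\rho_k'|\le C\chi\eta$.

For small $\Delta_k$ we use the identity

$$(\rho_k'-\rho_k)\,x_k^*Nx_k'=x_k^*d_k'-x_k'^{\,*}d_k=-\Delta_k^*(d_k+d_k').$$

If $\|\Delta_k\|\le c$, then $\rho_k'x_k^*Nx_k'\ge\alpha-C\|\Delta_k\|\ge\alpha/2$. Combining the two estimates gives $\|f_k\|\le\phi_k\|\Delta_k\|$, where

$$\phi_k=C\big(\|d_k\|+\|d_k'\|\big)+C\chi\eta\,\mathbf 1\{\|\Delta_k\|>c\}.$$

By (13), for sufficiently small $\chi$ and all $i<j$,

$$\sum_{i\le k<j}\phi_k\le C\sqrt{\chi\eta(j-i)}+C\chi\eta(j-i)\le\frac{1+\theta(j-i)}{200}.\tag{14}$$

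In particular, $\phi_k\le1/100$.

We will follow the quotient

$$\Gamma_k=\min\big\{1,\ \Delta_k^*K_k\Delta_k/\|\Delta_k\|^2\big\}.$$

For any scalar $s$, set $e=\Delta_{k+1}-s\Delta_k$. Then $(A_k-sI)\Delta_k=e-f_k$, and therefore

$$\Delta_{k+1}^*(A_k-sI)\Delta_{k+1}=s^2\Delta_k^*(A_k-sI)\Delta_k+e^*(A_k+sI)e-2s\,e^*f_k.\tag{15}$$

Also $K_{k+1}=(K_k-\omega_kH)/(1+\omega_k)$. For $\Gamma\le1$, this gives

$$z^*K_kz\ge\Gamma\|z\|^2\quad\Longrightarrow\quad z^*K_{k+1}z\ge(\Gamma-3\omega_k)\|z\|^2.\tag{16}$$

*Step 2: the quotient becomes positive.* Let $s_k=\|\Delta_{k+1}\|/\|\Delta_k\|$. By hypothesis,

$$\sum_{k<\ell}(s_k-1)\ge\sum_{k<\ell}\log s_k\ge\theta\ell/2.$$

By (14), some $k<\ell$ satisfies $s_k-1-5\phi_k\ge0.45\,\theta$.

Take $s=s_k\ge1$ in (15). Then $2s\Delta_k^*e=-\|e\|^2$ and $\|e\|\le2s\|\Delta_k\|$. The right side of (15) equals

$$e^*\big(A_k+\tfrac s2I\big)e-s^2\Delta_k^*f_k-2s\,e^*f_k\ \ge\ -5\phi_k\|\Delta_{k+1}\|^2.$$

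For small $\chi$, (16) now gives $\Gamma_{k_0}\ge0.4\,\theta$, where $k_0=k+1\le\ell$.

*Step 3: the quotient stays positive.* Suppose $\Gamma_k\ge0$. Then

$$\|\Delta_{k+1}\|\ge(1+\Gamma_k-\phi_k)\|\Delta_k\|.\tag{17}$$

With $s=1+\Gamma_k\in[1,2]$, the right side of (15) is at least $\frac{15}{16}\|e\|^2-4\|e\|\|f_k\|\ge-5\|f_k\|^2$. Together with (16) and (17), this gives

$$\Gamma_{k+1}\ge\Gamma_k-6\phi_k^2-3\omega_k.\tag{18}$$

Assume inductively that $\Gamma_k\ge\theta/5$ for $k_0\le k<j$, where $j\le2\ell$. We have $\log(1+\theta/5-\phi_k)\ge\theta/10-2\phi_k$. So (14), (17) and $\|\Delta_j\|\le4$ imply

$$\|\Delta_i\|\le8e^{-\theta(j-i)/12}\qquad(k_0\le i\le j).\tag{19}$$

Hence at most $C/\theta$ indices in this range have $\|\Delta_i\|>c$. For small $\chi$, it follows that

$$\sum_{k_0\le k<j}(6\phi_k^2+3\omega_k)\le C\chi\eta+C\chi^2\eta^2/\theta\le\theta/5.$$

By (18), $\Gamma_j\ge\theta/5$, which completes the induction. Taking $i=\ell$ and $j=2\ell$ in (19) proves the lemma. $\square$

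### 3.4 Proof of Theorem 2.2

Define levels by

$$r_0=1+\epsilon,\qquad\eta_j=\min\{1,r_j-1\},\qquad r_{j+1}=(1+\chi\eta_j)r_j,$$

and stop at the first index $J$ with $r_J\ge R$. While $r_j\le2$, the numbers $r_j-1$ grow by a factor of at least $1+\chi$. After that, the numbers $r_j$ do. Hence

$$\sum_{j<J}\frac1{\eta_j}=O\Big(\frac1\chi\Big(\frac1\epsilon+\log R\Big)\Big).$$

Let $L=C_0\log\frac{nR(1+\Lambda)}{\alpha\epsilon\delta}$, where $C_0$ is a large absolute constant. Put $\theta_j=\alpha\eta_j/100$ and $\ell_j=\lceil L/\theta_j\rceil$. Divide time into consecutive stages of lengths $3\ell_{J-1},\dots,3\ell_0$. Their total length $k_\star$ is bounded by the right side of (3), for a suitable $C$.

Suppose $\rho_0\le R$ and $\rho_{k_\star}>1+\epsilon$. Then some stage $j$ begins with $\rho\le r_{j+1}$ and ends with $\rho>r_j$. Drop the subscript $j$. By Lemma 3.1, the middle third of this stage contains a time $T$ with

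$$\|d(x_T)\|^2\le2\chi\eta/\ell\le(\alpha\eta/16)^2.$$

So $x_0$ belongs to the compact set

$$\mathcal S_T=\big\{x_0:\ \rho_0\le R,\ \ \|d(x_T)\|\le\tfrac{\alpha\eta}{16},\ \ r\le\rho_k\le(1+\chi\eta)r\ \text{ for }|k-T|\le\ell\big\}.$$

The time $T$ determines its stage, so there are at most $k_\star$ such sets. We bound the probability of each.

Since $r\ge1+\eta$, we have $\mathcal S_T\subset\Omega$. Let $\Psi_s$ be the flow of the field $u$ from Lemma 3.4. Along this flow, $\rho_0$, $\rho_T$ and $d(x_T)$ change at rates at most $\mathrm{poly}$. Thus, for some $s_0\ge1/\mathrm{poly}$, every flow line from $\mathcal S_T$ exists and stays in $\Omega$ for $0\le s\le s_0$.

By Liouville's formula, the logarithm of the Jacobian of $\Psi_s$ changes at rate $\operatorname{div}u$. The logarithm of the density changes at rate at most $\Lambda\|u\|$. After reducing $s_0$ by a polynomial factor, we obtain

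$$\mathbb P(\Psi_s\mathcal S_T)\ge\tfrac12\,\mathbb P(\mathcal S_T)\qquad(0\le s\le s_0).\tag{20}$$

Next suppose that $\Psi_sx_0=\Psi_{s'}x_0'$, with $x_0,x_0'\in\mathcal S_T$ and $0\le s'<s\le s_0$. Then $x_0'=\Psi_{s-s'}x_0$. Integrating (12) along this flow line gives

$$\|x_T'-x_T\|\ge s-s',\qquad\|x_{T-\ell}'-x_{T-\ell}\|\le\mathrm{poly}\cdot b^{-\ell}(s-s').$$

Apply Lemma 3.5 to $x_{T-\ell}$ and $x_{T-\ell}'$. Normalizing two vectors of norm at least one cannot increase their distance, so $\|\Delta_\ell\|\ge s-s'$. Moreover $b^\ell\ge e^{0.9\theta\ell}$, and $e^{0.4L}\ge\mathrm{poly}$ when $C_0$ is large. The growth hypothesis of the lemma therefore holds, and

$$s-s'\le8e^{-L/12}.$$

Thus a point of $\mathbb S$ can lie in $\Psi_s\mathcal S_T$ only for a set of times $s\in[0,s_0]$ of diameter at most $8e^{-L/12}$. By (20) and Fubini's theorem,

$$\frac{s_0}2\,\mathbb P(\mathcal S_T)\le\int_0^{s_0}\mathbb P(\Psi_s\mathcal S_T)\,ds\le8e^{-L/12}.$$

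The total failure probability is at most $k_\star\cdot\mathrm{poly}\cdot e^{-L/12}$. Since $T\le k_\star$ and $k_\star$ grows only linearly in $L$, this is at most $\delta$ for a sufficiently large $C_0$. Monotonicity of $\rho_k$ extends the conclusion to all $k\ge k_\star$. $\square$

## 4 Accuracy of the refined null vector

### 4.1 Proof of Theorem 2.1

Put

$$M=A^*A-\mu I,\qquad B_0=(SA)^*(SA)-\mu I,\qquad\gamma_0=\max\{\gamma,1/17\}.$$

We first claim that $M$ is positive definite and

$$(1-\gamma_0)M\preceq B_0\preceq(1+\gamma_0)M,\qquad\lambda_1(M)\le19\gamma\sigma_n^2.\tag{21}$$

This is immediate when $\gamma>1/17$. Otherwise (1) gives

$$(1-19\gamma)\sigma_n^2\le\mu\le(1-17\gamma)\sigma_n^2.$$

Hence $M\succeq17\gamma A^*A$. Since $\pm(B_0-M)\preceq\gamma A^*A$, claim (21) follows.

A shift does not change the eigenvalue residual, and $ZZ^*=B_0^{-1}$. So Algorithm 1 is iteration (2) with

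$$B=B_0/\tau,\qquad\alpha=\frac\tau{1+\gamma_0},\qquad\beta=\frac\tau{1-\gamma_0}.$$

Take $R=2\kappa$. Then case (i) of Theorem 2.2 holds if $\gamma\le1/17$, and case (ii) holds otherwise.

By Gaussian concentration, $\nu\|g\|\le1/6$ with probability at least $1-\delta/2$. On this event, the vector $v=Z(e_n+\nu g)$ satisfies

$$v^*B_0v\le(7/6)^2,\qquad\|v\|^2\ge(5/6)^2/\lambda_{\min}(B_0).$$

With (21), this gives $\lambda(v_0)\le2\kappa\lambda_1$. This step is the residual argument of [16, Theorem 2.3], applied after the shift and the perturbation.

Now condition on $r=\|e_n+\nu g\|$. The direction $x$ of $e_n+\nu g$ has density proportional to $\exp(r\,e_n^*x/\nu^2)$, which is $2\nu^{-2}$-regular when $r\le7/6$. The direction of $B^{1/2}v_0$ is $\tilde Vx$. We can therefore apply Theorem 2.2 for each such $r$, with failure probability $\delta/2$.

For (a), use the tolerance $\min\{1/2,\epsilon/(19\gamma)\}$. By (21),

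$$\|Av_k\|^2-\sigma_n^2=\lambda(v_k)-\lambda_1\le\epsilon\sigma_n^2.$$

For (b), let $\lambda_2$ be the second smallest distinct eigenvalue of $M$. By (21),

$$\Gamma:=\min\{1,\lambda_2/\lambda_1-1\}\ge\min\{1,\mathrm{gap}/(19\gamma)\}.$$

First use the tolerance $\Gamma/2$ in Theorem 2.2. This brings $\lambda(v_k)$ to at most $\min\{\frac32\lambda_1,\frac12(\lambda_1+\lambda_2)\}$.

From then on we use the theorem of Knyazev and Neymeyr [12]. It states that if $\lambda(v_k)<\lambda_2$ and $\gamma'=\max\{1-\alpha,\beta-1\}<1$, then

$$\frac{\lambda(v_{k+1})-\lambda_1}{\lambda_2-\lambda(v_{k+1})}\le q^2\,\frac{\lambda(v_k)-\lambda_1}{\lambda_2-\lambda(v_k)},\qquad q=1-(1-\gamma')\Big(1-\frac{\lambda_1}{\lambda_2}\Big).$$

The displayed ratio is initially at most $1$. Expanding in eigenvectors shows that it bounds the squared tangent of the angle to the lowest eigenspace. After $j$ further steps, the tangent is at most $q^j$ and $\lambda-\lambda_1\le q^{2j}\lambda_1\le q^{2j}\sigma_n^2$. Since $q\le1-(1-\gamma')\Gamma/2$, part (b) follows. $\square$

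### 4.2 Complexity and sharpness

Each step of Algorithm 1 costs $O(\operatorname{nnz}(A)+n^2)$ operations. A sparse sketch with $O(n\log n)$ rows and $O(\log n)$ nonzeros per column has distortion $1/17$ with probability $0.99$ [3]. For this distortion, $\mu=0$ and $\tau=1$. Taking $\nu$ of order $n^{-1/2}$ solves Problem 2.1 with probability $0.98$ in

$$O\left(n^3\log n+\big(\operatorname{nnz}(A)+n^2\big)\Big(1+\frac1{\max\{\epsilon,\mathrm{gap}\}}\Big)\log\frac n\epsilon\right)$$

operations. The corresponding first term in [5, Corollary 1.3] is $n^3\log n/\min\{\mathrm{gap},1\}^2$.

Neither the perturbation nor the factor $\gamma/\epsilon$ can be dropped. Let $3\epsilon\le\gamma\le1/17$, and take

$$A^*A=\operatorname{diag}(1+2\epsilon,\,1),\qquad(SA)^*(SA)=\operatorname{diag}(1-\epsilon,\,1).$$

Then (1) holds. If $\nu=0$, the iteration stays at the wrong singular vector $e_1$. If $\nu>0$, the ratio of the second coordinate to the first starts at order $\nu$ and changes by a factor $1+O(\epsilon/\gamma)$ per step. Solving Problem 2.1 requires this ratio to reach modulus one. With constant probability, this takes $\Omega\big((\gamma/\epsilon)\log(1/\nu)\big)$ steps.

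Similarly, take $B=M=\operatorname{diag}(1,1+2\epsilon,\dots,1+2\epsilon)$ with a uniform start. The first coordinate is initially of order $n^{-1/2}$, so the factor $\epsilon^{-1}\log n$ in (3) is necessary.

## 5 Total least squares and the AAA algorithm

Let $A$ be the augmented matrix of a total least squares problem with one right-hand side. Suppose that $\sigma_n$ is simple and that the solution $X$ exists. The trailing singular vector is then proportional to $(X,-1)$ [8], and its last coordinate has modulus $(1+\|X\|^2)^{-1/2}$.

Rescale the output of Theorem 2.1(b) to the form $(\hat X,-1)$. If $\epsilon\le\frac12(1+\|X\|^2)^{-1/2}$, the triangle inequality gives

$$\|\hat X-X\|\le4\epsilon\,(1+\|X\|^2).$$

A sketch of constant distortion therefore suffices for any accuracy, however small the gap.

Theorem 2.1 uses only property (1) of the sketch, because $g$ is drawn afterwards. It thus applies to the updated and downdated sketches that [16] uses within AAA, at every step where they satisfy (1). Once the Rayleigh quotient is below the second eigenvalue, one may also switch to LOBPCG and use the local bound in [5, §3.2].

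The proof does not cover LOBPCG run from the first step, since its step sizes depend on the iterate. It also leaves open block iterations and the full range $0<\alpha\le\beta<2$ of the local theory. For PINVIT, assumptions (i) and (ii) enter only through Lemma 3.2 and the bound $\beta\le17/16$.
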